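\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\large{\bf Learning to mix through new actions:\\
the selectable equilibria of generic bimatrix games}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which outcomes of a generic bimatrix game can be selected, under
replicator dynamics, by giving the players new actions that they abandon in the
limit. An outcome can be given a basin of positive measure if and only if it is a
Nash equilibrium whose Jacobian matrix has no eigenvalue with positive real part.
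A fixed number of new actions then suffices to attract any prescribed compact set
of interior initial conditions, with payoffs that depend on the set. The whole
interior can be attracted if and only if the equilibrium is strict.

Some mixed equilibria meet the criterion. Hence two-population replicator dynamics
can converge to a mixed equilibrium from an open set, although it preserves volume.
We exhibit this in an $18\times18$ game containing Matching Pennies. For a mixed
equilibrium the modified game is necessarily degenerate: each player needs a new
action that is a best reply to the equilibrium.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two populations that learn by replicator dynamics are not expected to settle on a
mixed equilibrium. The games in Table~\ref{tb:games} show the two classic ways in
which they fail. In the Battle of the Sexes the mixed equilibrium is a saddle. In
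Matching Pennies it is surrounded by periodic orbits.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|}
 & Football & Opera \\ \hline
Football & $10$, $7$ & $0$, $0$ \\ \hline
Opera & $0$, $0$ & $7$, $10$\\ \hline
\end{tabular}
\hspace{1.2cm}
\begin{tabular}{c|c|c|}
 & Heads & Tails \\ \hline
Heads & $1$, $-1$ & $-1$, $1$ \\ \hline
Tails & $-1$, $1$ & $1$, $-1$\\ \hline
\end{tabular}
\caption{Battle of the Sexes (left) and Matching Pennies (right). Player $A$
chooses the row and receives the first payoff.\label{tb:games}}
\end{table}

Castro \cite{Castro} shows that, in a $2\times2$ coordination game, one new action
can make a chosen pure equilibrium the $\omega$-limit of every interior initial
condition, while the new action itself falls out of use. How far does the power of
such actions extend? Can they teach the players to mix? We show that they cannot in
the Battle of the Sexes and that they can in Matching Pennies, and we find the
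dividing line for almost all bimatrix games.

The static version of the question is well understood. A regular equilibrium can be
made unique by adding inferior replies exactly when its index is $+1$. This is due
to von Schemde and von Stengel \cite{vSvS} for two players and to Govindan {\em et
al.} \cite{GLP} in general. For generic symmetric games, Du \cite{Du} obtains the
same condition for stability when one is free to choose the adjustment dynamics.
Uniqueness does not, however, imply convergence of the replicator dynamics; see
Viossat \cite{Viossat}.

For two-population replicator dynamics the known results on mixed equilibria are
negative. The flow preserves a volume, see Eshel and Akin \cite{EA} and Hofbauer
\cite{Hof}, and only strict equilibria are asymptotically stable, see Ritzberger
and Weibull \cite{RW}. Flokas {\em et al.} \cite{Flokas} extend this to regularized
learning. These results are often summarised by saying that the dynamics cannot
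converge to a mixed equilibrium, as in Pangallo {\em et al.} \cite{PHF}. Yet a point
may attract an open set without attracting a neighbourhood of itself. As far as we
know, no finite bimatrix game was known in which a mixed equilibrium does so.

In the present article we keep the players, the learning rule and the original
payoffs, and add finitely many actions. We ask that the state itself converge to the
chosen profile of the original game, so that the probability of every new action
tends to zero. Convergence of time-averages, or to a payoff-equivalent profile, does
not count.

Our main result, Theorem~\ref{th:main}, is that in a generic game linear instability
is the only obstruction. Every Nash equilibrium that is not linearly unstable can be
made to attract any prescribed compact set of interior initial conditions. The heart
of the proof is Theorem~\ref{th:open}, which produces an open basin for a
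quasi-strict mixed equilibrium whose eigenvalues, on its own face, are simple,
non-zero and imaginary. The game need not be zero-sum, and the equilibrium need not
be Lyapunov stable in it. Theorem~\ref{th:all} shows that compact sets can be
replaced by the whole interior only for strict equilibria.

The new actions form a ring, around which a small amount of probability travels.
Each transfer damps the oscillation of the original actions a little. The volume
lost in this way reappears in the logarithms of the dormant actions of the ring,
whose probabilities become ever smaller. The travelling probability also tends to
zero, but slowly enough to complete the damping.

Several ingredients are borrowed. The ring is a perturbed cyclic Lotka--Volterra
chain, and its slowing down resembles that found by May and Leonard \cite{ML}.
Additional strategies are used to represent monomials by Andrade {\em et al.}
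\cite{AFP}. Hirota \cite{Hirota}, who studies basins of strict equilibria, uses both
cycles of growing depth and preparatory strategies that capture most initial
conditions.

Section~\ref{sec:mod} constructs the modified games. Section~\ref{sec:learn}
contains the theorems and examples, and Section~\ref{sec:end} concludes. The longer
calculations are in the appendices.

\section{Modifications of a bimatrix game}\label{sec:mod}

In the game $G$, players $A$ and $B$ have actions $A_1,\dots,A_m$ and
$B_1,\dots,B_n$ and payoff matrices $\mathbf A=(a_{il})$ and $\mathbf B=(b_{il})$.
The state space $S$ is the product of the two simplices of mixed strategies, and the
replicator dynamics is
\begin{equation}\label{eq:ODE}
\dot x_i=x_i\big[(\mathbf Ay)_i-x\cdot\mathbf Ay\big],\qquad
\dot y_l=y_l\big[(\mathbf B^Tx)_l-x\cdot\mathbf By\big].
\end{equation}
A {\em modification} of $G$ is a game $\widehat G$ obtained by adding finitely many
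actions, leaving the payoffs between old actions unchanged. Then $S$ is a
flow-invariant face of the new state space $\widehat S$, and we regard its points as
points of $\widehat S$.

The {\em basin} of a point is the set of initial conditions whose orbits converge to
it. A profile is {\em mixed} if it is not pure. A Nash equilibrium is {\em
quasi-strict} if it uses all pure best replies to it.

In the interior of $S$, take as coordinates the logarithms of $x_i/x_1$ and
$y_l/y_1$. The velocity of each player is bounded and depends only on the
coordinates of the other. Hence the flow preserves Lebesgue measure in these
coordinates. We call this measure {\em volume}. It has the usual null sets.

\subsection{Dynamics near flow-invariant faces}\label{sec:faces}

Let $z^*=(p,q)$ be a Nash equilibrium. Adding a constant to a column of $\mathbf A$,
or to a row of $\mathbf B$, does not alter \eqref{eq:ODE}, and such constants can be
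restored after modifying the game. We may therefore assume that
\begin{equation}\label{eq:norm}
p^T\mathbf A=0,\qquad \mathbf Bq=0 .
\end{equation}
On the open face containing $z^*$, write $x_i\propto p_ie^{u_i}$ and
$y_l\propto q_le^{v_l}$ with
$$
u\in\mathcal U=\{u\in\mathbb R^{\supp p}:p\cdot u=0\},\qquad
v\in\mathcal V=\{v\in\mathbb R^{\supp q}:q\cdot v=0\}.
$$
Define $f:\mathcal V\to\mathcal U$ and $g:\mathcal U\to\mathcal V$ by
$$
f_i(v)=\sum_l a_{il}q_le^{v_l},\qquad g_l(u)=\sum_i b_{il}p_ie^{u_i}.
$$
Both vanish at the origin, and the Jacobian matrix of the dynamics on this face is
$$
J=\begin{pmatrix}0&P\\ Q&0\end{pmatrix},\qquad P=Df(0),\quad Q=Dg(0).
$$
The spectrum of $J$ is symmetric about the origin. The remaining eigenvalues of
\eqref{eq:ODE} at $z^*$ are the payoff gains from deviating to the unused actions.

\begin{lemma}\label{lem:faces}
The following hold in every bimatrix game.
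\begin{itemize}
\item[(a)] A rest point having an eigenvalue with positive real part has a null basin.
\item[(b)] A quasi-strict mixed equilibrium has a null basin.
\item[(c)] The basin of a quasi-strict equilibrium contains an interior point.
\end{itemize}
\end{lemma}

\begin{proof}
The basin is a countable union of preimages, under the flow, of the {\em local
basin}, formed by the orbits that converge without leaving a given small
neighbourhood. In case (a) the local basin lies in a centre-stable manifold of
positive codimension.

For (b), by (a) and the symmetry of the spectrum we may assume that all eigenvalues
of $J$ have zero real part. The other eigenvalues are negative, so the face of $z^*$
is a centre manifold. By the reduction theorem \cite[Section 5.1]{SSTC}, when there
are no unstable eigenvalues a neighbourhood projects onto the centre manifold by a
$C^1$ submersion commuting with the local flow. This maps the local basin into the
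basin within the face. The latter is null in the face. Otherwise, by Egorov's
theorem, a set of positive volume would converge uniformly to a point in the
interior of the face, contradicting the preservation of volume there.

For (c), the differentials of the probabilities of the unused actions are
independent left eigenvectors with negative eigenvalues. They remain independent on
the stable subspace. Hence the stable manifold contains points near $z^*$ at which
all these probabilities are positive. If there are no unused actions, take $z^*$
itself.
\end{proof}

\subsection{A ring of new actions}\label{sec:ring}

Call $z^*$ {\em elliptic} if it is mixed and quasi-strict, and the eigenvalues of
$J$ are simple, non-zero and purely imaginary. Assume this throughout the
subsection. Then $\mathcal U$ and $\mathcal V$ have the same dimension $d\ge1$, and
$\mathcal V$ has a basis $\mathbf e_1,\dots,\mathbf e_d$ with
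$QP\mathbf e_k=-\omega_k^2\mathbf e_k$, for distinct $\omega_k>0$. Denoting the dual
basis by $\mathbf e_k^*$, put
$$
\mathbf e=\sum_k\mathbf e_k,\qquad \beta=\sum_k\mathbf e_k^*,\qquad
\gamma=-QP\mathbf e ,
$$
and write $\beta(v)=\sum_l\beta_lv_l$. We also fix
\begin{equation}\label{eq:const}
N=12d+4,\qquad \kappa=\frac{d}{6(N-3)}<\frac1{72},\qquad
c=\frac d2+3\kappa=3\kappa(N-2).
\end{equation}

For each $j\in\mathbb Z/N\mathbb Z$ we add an action $C_j$ and a {\em twin} $T_j$.
They belong to player $A$ if $j$ is odd and to player $B$ if $j$ is even. Let
$\rho_j$ be the function of the opponent's action that equals $1$ at $C_{j-1}$,
equals $-1$ at $C_{j+1}$ and at $T_{j+1}$, and vanishes elsewhere. The new payoffs
are as follows.
\begin{itemize}
\item For $l\in\supp q$, the action $B_l$ receives $\gamma_l$ against each $C_j$
with $j$ odd. In all other cases an old action receives $0$ against a new one.
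\item For $j$ odd, $C_j$ receives $\rho_j$.
\item For $j$ even, $C_j$ receives $\rho_j+\sum_l\beta_l\,(\mbox{payoff of }B_l)$.
\item For every $j$, the twin $T_j$ receives $3\rho_j$.
\end{itemize}
Denote this modification by $G_1$.

We describe an interior mixed strategy by {\em weights} proportional to its
probabilities. The weights of the actions used by $z^*$ are $p_ie^{u_i}$ and
$q_le^{v_l}$, with $w=(u,v)\in\mathcal U\times\mathcal V$. Since \eqref{eq:norm}
still holds in $G_1$, the logarithmic derivative of each weight is the expected
payoff of its action.

Write the weight of $C_j$ as $\mu_j$ for odd $j$ and as $\mu_je^{\beta(v)}$ for even
$j$. The weight of $T_j$ is then $c_j\mu_j^3$, where $c_j>0$ is a constant of
motion. Let $\theta$ be the total weight of the old actions not used by $z^*$, and
let $X$ and $Y$ be the total weights of the two players. Put
$$
r=\sum_{j\text{ odd}}\mu_j,\qquad s=\sum_{j\text{ even}}\mu_j,\qquad |\mu|=r+s .
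$$
If $\pi_j$ and $\sigma_j$ are the probabilities of $C_j$ and $T_j$, the dynamics
near $z^*$ reads
\begin{equation}\label{eq:ring}
\left\{
\begin{aligned}
\dot u&=f(v)/Y+O(\theta),\\
\dot v&=\big(g(u)+r\gamma\big)/X+O(\theta),\\
\dot\mu_j&=\mu_j\,(\pi_{j-1}-\pi_{j+1}-\sigma_{j+1}).
\end{aligned}\right.
\end{equation}
The equilibrium $z^*$ corresponds to $w=0$, $\mu=0$, $\theta=0$. The following
quantities govern the motion near it:
$$
I=\sum_j\mu_j\mu_{j+1},\quad
\Phi=\sum_{j\text{ odd}}\mu_j(\mu_{j-1}-\mu_{j+1}),\quad
\Psi=\sum_{j\text{ odd}}\mu_j(\mu_{j-1}-\mu_{j+1})^2 .
$$

\begin{lemma}\label{lem:local}
Near $\mu=0$ there exist an analytic map $W(\mu)$ with $W(0)=0$, an analytic
invertible complex matrix $\Gamma(\mu)$ and an analytic function
$E(\mu)=|\mu|+O(|\mu|^2)$ with the following property. If
$\zeta=\Gamma(\mu)(w-W(\mu))$, then in a neighbourhood $\mathcal N$ of $z^*$
\begin{align}
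\dot E&=d\,\Phi^2-\sum_jc_{j+1}\mu_j\mu_{j+1}^3
   +O\big(|\mu|^3I+|\zeta|I+\theta\big),\label{eq:E}\\
\frac{\dd|\zeta|}{\dd t}&\le-\frac12\Psi|\zeta|
   +O\big(|\mu|^2I|\zeta|+|\zeta|^2+|\mu|^{16}+\theta\big).\label{eq:zeta}
\end{align}
These objects depend continuously on the $c_j\in[0,d+1]$, and the estimates are
uniform in the $c_j$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Thus $E$ measures the probability held by the ring and $\zeta$ the oscillation of
the old actions, which is damped at rate $\Psi/2\ge0$.

We observe the orbit whenever one action of the ring overtakes its predecessor.
Given $\delta>0$, an interior state in $\mathcal N$ is {\em of type $(k,h)$} if
\begin{itemize}
\item[(T1)] $E=h$ and $\mu_{k-1}=\mu_k$;
\item[(T2)] $|\zeta|<h^8$, $\theta<h^{16}$, and $|c_j-c|<\delta$ for all $j$;
\item[(T3)] the {\em depths} $\ell_i=-\log\mu_{k+i}$, for $i=1,\dots,N-2$, satisfy
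$$h^{-5/2}<\ell_i\,e^{-3\kappa ih^2}<h^{-7/2}.$$
\end{itemize}

\begin{lemma}\label{lem:passage}
There exist $\delta,h_*>0$ such that, for $h<h_*$, the orbit of a state of type
$(k,h)$ reaches a state of type $(k+1,h')$ at some time $T\in[1,h^{-5}]$. Moreover
$\frac12\kappa h^3\le h-h'\le2\kappa h^3$, and until time $T$ the orbit stays within
distance $O(h)$ of $z^*$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:passage}.
\end{proof}

\subsection{Transient new actions}

A second modification resets the mixed strategy of one player and then disappears.
For an interior state $\hat z$ of a modified game, let $y(\hat z)$ be the strategy
of player $B$ conditional on using an old action.

\begin{lemma}\label{lem:reset}
Let $G$ be any $m\times n$ game, $\bar x$ a completely mixed strategy of player $A$,
and $\varepsilon>0$. Give one new action to $A$ and $m+1$ new actions to $B$, and
let $K$ be a compact subset of the interior of $\widehat S$. The new payoffs can be
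chosen so that, for each $\hat z\in K$, there is a point $z\in S$ within
$\varepsilon$ of $(\bar x,y(\hat z))$ such that the distance between the solutions
starting at $\hat z$ and at $z$ tends to zero exponentially.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reset}.
\end{proof}

\section{Learning to mix}\label{sec:learn}

We first show that the ring achieves its purpose.

\begin{theorem}\label{th:open}
Let $z^*$ be an elliptic equilibrium of a bimatrix game. In the modified game $G_1$
there is a non-empty open set of interior initial conditions whose orbits converge
to $z^*$, with distance $O(t^{-1/7})$ at time $t$.
\end{theorem}

\begin{proof}
States of type $(0,h)$ exist for all small $h$. Take $c_j=c$, $\ell_i=h^{-3}$ and
$\theta<h^{16}$, choose $\mu_{-1}=\mu_0$ so that $E=h$, and put $w=W(\mu)$. As $h$
ranges over $(0,h_*)$, the states of type $(0,h)$ form an open subset of the
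hypersurface $\mu_{-1}=\mu_0$. By \eqref{eq:ring}, $\log(\mu_0/\mu_{-1})$ has
positive derivative there. The orbits through these states therefore fill an open
set.

Along such an orbit, Lemma~\ref{lem:passage} gives states of type $(k,h_k)$ at times
$t_k\to\infty$. The differences $h_{k+1}^{-2}-h_k^{-2}$ lie between two positive
constants, so $h_k$ is of order $k^{-1/2}$. Hence
$t_{k+1}-t_0\le\sum_{i\le k}h_i^{-5}=O(k^{7/2})$. For $t\in[t_k,t_{k+1}]$ the
distance to $z^*$ is $O(h_k)=O(t^{-1/7})$.
\end{proof}

The classification holds for the games satisfying the following condition.

\paragraph{Assumption (A)} At every Nash equilibrium of $G$,
\begin{itemize}
\item[(A1)] all pure best replies are used;
\item[(A2)] the eigenvalues of $J$ are simple and non-zero.
\end{itemize}
Almost every game satisfies (A). By Harsanyi \cite{Harsanyi}, in almost every game
all equilibria are regular, which gives (A1) and the invertibility of $J$. For each
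pair of supports of equal size, the discriminant of the characteristic polynomial of
$QP$ is a rational function of the payoffs. It is not identically zero, because $P$
and $Q$ can be prescribed freely when $p$ and $q$ are uniform. It therefore vanishes
only on a null set.

\begin{theorem}\label{th:main}
Let the $m\times n$ game $G$ satisfy Assumption (A), and let $z^*\in S$. The
following are equivalent.
\begin{itemize}
\item[(i)] In some modification of $G$, the basin of $z^*$ has positive measure.
\item[(ii)] The profile $z^*$ is a Nash equilibrium of $G$ at which the Jacobian
matrix of \eqref{eq:ODE} has no eigenvalue with positive real part.
\item[(iii)] One can give the players $O(m+n)$ new actions so that, for every
compact set $K$ in the interior of $\widehat S$, some choice of the new payoffs makes
$z^*$ the $\omega$-limit of every initial condition in $K$.
\end{itemize}
In (iii), the payoffs can be chosen so that the distance to $z^*$ along these orbits
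is $O(t^{-1/7})$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). If (i) holds, then $z^*$ is a rest point. Since $S$ is
flow-invariant, the eigenvalues of $z^*$ in $G$ are among those in the modified
game. By Lemma~\ref{lem:faces}(a), none has positive real part. In particular no
unused action is a profitable deviation, and (ii) follows.

Assume (ii). If $z^*$ is pure, it is strict by (A1), and Theorem~\ref{th:all} below
gives (iii). Otherwise $z^*$ is elliptic, by (A2) and the symmetry of the spectrum.
By Theorem~\ref{th:open}, in $G_1$ there is a ball of interior initial conditions,
with centre $(x^\circ,y^\circ)$ and radius $2\varepsilon$, from which orbits converge
to $z^*$ at the stated rate.

We apply Lemma~\ref{lem:reset} twice. Let $G_2$ modify $G_1$ by resetting player $B$
to $y^\circ$, with the roles of the players interchanged. Fix a completely mixed
strategy $\bar x$ of $A$ in $G_2$ whose conditional distribution on the actions of
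$G_1$ is $x^\circ$. Let $G_3$ modify $G_2$ by resetting player $A$ to $\bar x$. The
sets of actions are now fixed, and they have size $O(m+n)$.

Let $K$ be a compact set of interior states of $G_3$. Choose a compact neighbourhood
$K_2$ of $\{\bar x\}\times y(K)$ among the interior states of $G_2$. Take it so small
that, on $K_2$, the strategy of $A$ conditional on $G_1$ is within $\varepsilon/2$
of $x^\circ$. Choose the payoffs of $G_2$ for the set $K_2$ and the accuracy
$\varepsilon$. Then choose those of $G_3$ for the set $K$, with an accuracy ensuring
that the points $z$ of Lemma~\ref{lem:reset} lie in $K_2$. Every orbit from $K$
approaches, exponentially fast, an orbit from $K_2$. That orbit approaches,
exponentially fast, an orbit from the ball.
\end{proof}

Consequently, for any probability distribution on the interior of $\widehat S$, an
equilibrium satisfying (ii) can be reached with probability as close to one as we
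wish. The next result, which does not need Assumption (A), shows when every interior
initial condition can be attracted. Its construction is the iterated dominance
device found in \cite{GLP}, in the one-sided form suggested by \cite{Castro}.

\begin{theorem}\label{th:all}
Let $G$ be any bimatrix game and $z^*\in S$. There is a modification in which $z^*$
is the $\omega$-limit of every interior initial condition if and only if $z^*$ is a
strict Nash equilibrium. In that case one new action, for either player, suffices,
and convergence is exponential.
\end{theorem}

\begin{proof}
Suppose such a modification exists. By Norde \cite{Norde}, every bimatrix game has a
quasi-strict equilibrium. By Lemma~\ref{lem:faces}(c), a quasi-strict equilibrium of
the modified game attracts an interior point, so it equals $z^*$. By
Lemma~\ref{lem:faces}(b) it is pure, and therefore strict.

Conversely, let $(A_1,B_1)$ be strict. Give player $B$ an action $B_0$ with
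$$
\max_{l\ge2}b_{1l}<b_{10}<b_{11},\qquad
b_{i0}>\max_{l\ge1}b_{il}\quad\mbox{and}\quad a_{i0}<a_{10}
\quad\mbox{for } i\ge2 .
$$
Then $B_0$ strictly dominates each $B_l$ with $l\ge2$, so these actions vanish along
interior orbits. From some time on, $A_1$ beats every other action of $A$ by a fixed
margin, so $x_1\to1$. Finally $B_1$ beats $B_0$ by a fixed margin. All the rates are
exponential.
\end{proof}

The ring differs from this device in three ways. Both players receive new actions,
these actions tie with the equilibrium payoff, and convergence is slow. None of this
can be avoided.

\begin{proposition}\label{prop:nec}
Let $z^*$ be an elliptic equilibrium of $G$ whose basin in a modification
$\widehat G$ has positive measure. Then each player has a new action that is a best
reply to $z^*$. Moreover, if $D=\dim\widehat S$, the initial conditions whose
distance to $z^*$ is $O(t^{-D})$ form a null set.
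\end{proposition}

\begin{proof}
By Lemma~\ref{lem:faces}(b) some player, say $B$, has such an action $B_0$. Suppose
that $A$ has none, and take an interior orbit converging to $z^*$. Along it the
actions of $A$ outside $\supp p$ vanish exponentially.

Restrict the payoff vectors of the actions of $B$ to the rows in $\supp p$, and
assume \eqref{eq:norm}. As $Q$ is invertible, the vectors of the $B_l$ with
$l\in\supp q$ span $p^\perp$. The vector of $B_0$ lies in $p^\perp$, so it is a
combination of them with coefficients $\alpha_l$. Since $\mathbf Bq=0$, we can
arrange that $\sum\alpha_l=1$. The derivative of $\log y_0-\sum\alpha_l\log y_l$ is
then exponentially small, which is incompatible with $y_0\to0$.

For the last claim, take a compact set of interior points whose orbits are within
$Ct^{-D}$ of $z^*$ for all $t\ge1$. At a large time $t$, the log-ratio of two actions
in $\supp p$ lies in an interval of length $O(t^{-D})$. The other $D-1$ log-ratio
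coordinates are $O(t)$. The volume of the set is thus $O(1/t)$, and hence zero.
Countably many such sets cover all the interior points in question.
\end{proof}

A similar count of volume is used in \cite{Hirota} for exponential rates.

\subsection{Illustrative examples}

\paragraph{Matching Pennies:}
Here $d=1$, $P=\Id$, $Q=-\Id$ and $N=16$. We take $\mathbf e=\gamma=(1,-1)$ and
$\beta(v)=v_1$. Each player receives eight actions of the ring and their eight twins.
Against an odd $C_j$, player $B$ wins $1$ with Heads and loses $1$ with Tails. An
even $C_j$ receives the payoff of Heads plus $\rho_j$. The result is an $18\times18$
game with integer payoffs between $-3$ and $3$. By Theorem~\ref{th:open}, from an
open set of initial conditions both players end up choosing Heads and Tails with
probability $1/2$ each. The game $G_3$ of Theorem~\ref{th:main} has size
$38\times57$.

\paragraph{Other elliptic equilibria:}
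In a zero-sum game $QP$ is similar to a negative semi-definite matrix. Hence the
equilibrium of any zero-sum game satisfying (A) can be selected. Since simple
negative eigenvalues of $QP$ persist under perturbation, ellipticity is an open
condition on the payoffs of $G$, and is not confined to zero-sum games.

\paragraph{Coordination games:}
In the Battle of the Sexes, either pure equilibrium can be made to attract the whole
interior. The mixed equilibrium is a saddle, so its basin is null in every
modification.

Consider also the $3\times3$ game in which both payoff matrices are the identity. Its
completely mixed equilibrium has index $+1$, so new actions can make it the only Nash
equilibrium \cite{vSvS}. Its eigenvalues are $\pm1/3$, so by
Lemma~\ref{lem:faces}(a) its basin remains null. Making an equilibrium unique and
making it learnable are thus different tasks.

\section{Concluding remarks}\label{sec:end}

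The equilibria of a generic bimatrix game fall into three classes. A strict
equilibrium can be selected from all interior initial conditions, with one new action
for one player. An elliptic equilibrium can be selected from any compact set of
interior initial conditions but not from all of them, and both players need new
actions. Every other equilibrium has a null basin, whatever actions are added.

It follows that preservation of volume does not by itself prevent convergence to a
mixed equilibrium from an open set. It does so when the equilibrium is quasi-strict.
Accordingly, although our original games are generic, the modified games that select
a mixed equilibrium cannot be. A planner has to set some of the new payoffs exactly,
in contrast with the open conditions of \cite{Castro}.

Two questions are left open. We do not know whether a single modification can make a
mixed equilibrium attract almost every initial condition. Nor do we treat repeated
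imaginary eigenvalues, which occur in the standard Rock-Scissors-Paper game.

\appendix

\section{The Jacobian matrix along the ring}\label{app:local}

We prove Lemma~\ref{lem:local}. Setting $\theta=0$ changes the vector field for
$(w,\mu)$ by $O(\theta)$, which is allowed in \eqref{eq:E} and \eqref{eq:zeta}. We
therefore take $\theta=0$ and write \eqref{eq:ring} as $\dot w=F(w,\mu)$,
$\dot\mu=M(w,\mu)$. Explicitly,
\begin{gather*}
X=\sum_ip_ie^{u_i}+r+\sum_{j\text{ odd}}c_j\mu_j^3,\qquad
Y=\sum_lq_le^{v_l}+se^{\beta(v)}+\sum_{j\text{ even}}c_j\mu_j^3,\\
M_j=\begin{cases}
\mu_j\big[(\mu_{j-1}-\mu_{j+1})e^{\beta(v)}-c_{j+1}\mu_{j+1}^3\big]/Y,
  & j\mbox{ odd},\\[1mm]
\mu_j\big[\mu_{j-1}-\mu_{j+1}-c_{j+1}\mu_{j+1}^3\big]/X, & j\mbox{ even}.
\end{cases}
\end{gather*}
Both $M$ and $D_wM$ are $O(I)$, and $I=O(|\mu|^2)$.

\paragraph{The map $W$.}
There is a polynomial map $W=(U,V)$ with $W(0)=0$ and
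\begin{equation}\label{eq:inv}
F(W(\mu),\mu)=DW(\mu)\,M(W(\mu),\mu)+O(|\mu|^{16}).
\end{equation}
Indeed, as $M=O(|\mu|^2)$, the terms of degree $k$ in \eqref{eq:inv} express $JW_k$
through the homogeneous parts $W_1,\dots,W_{k-1}$, and $J$ is invertible.

In degree one, $V_1=0$ and $U_1=-rQ^{-1}\gamma=rP\mathbf e$. In degree two, the
first component of \eqref{eq:inv} gives $PV_2=\Phi P\mathbf e$. The second component
gives $g(U)+r\gamma=O(|\mu|^3)$. Let $U^0(r)$ be the analytic solution of
$g(U^0)+r\gamma=0$ with $U^0(0)=0$. Then
\begin{equation}\label{eq:UV}
U=U^0(r)+O(|\mu|^3),\qquad V=\Phi\,\mathbf e+O(|\mu|^3).
\end{equation}
The remainders are analytic, so their derivatives are $O(|\mu|^2)$. For a function
of $\mu$, we write $\mathcal D$ for its derivative along the vector field
$M(W(\mu),\mu)$. This differs from the true time derivative by $O(I\,|w-W(\mu)|)$.

\paragraph{The function $E$.}
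Multiply the last equation of \eqref{eq:ring} by $\pi_j/\mu_j$ and sum over $j$. The
products $\pi_j\pi_{j\pm1}$ cancel, leaving
\begin{equation}\label{eq:balance}
\frac{\dot r}{X}+\frac{e^{\beta(v)}\,\dot s}{Y}=-\sum_j\pi_j\sigma_{j+1}.
\end{equation}
Put $X_0(r)=r+\sum_ip_i\exp U_i^0(r)$. At $w=W(\mu)$, using \eqref{eq:UV} and
$\beta(\mathbf e)=d$, we have
\begin{gather*}
X=X_0(r)+O(|\mu|^3),\qquad Y=1+s+O(|\mu|^3),\\
e^{\beta(V)}=1+d\,\Phi+O(|\mu|^3),\qquad \mathcal Ds=-\Phi+O(|\mu|I).
\end{gather*}
Define
$$
E=\int_0^r\frac{\dd r'}{X_0(r')}+\log(1+s).
$$
Then \eqref{eq:balance} becomes
$\mathcal DE-d\,\Phi^2=-\sum_jc_{j+1}\mu_j\mu_{j+1}^3+O(|\mu|^3I)$. This gives
\eqref{eq:E}, since $|\zeta|$ will be comparable to $|w-W(\mu)|$.

\paragraph{The linearisation.}
By \eqref{eq:inv}, the deviation $\tilde w=w-W(\mu)$ satisfies
$$
\dot{\tilde w}=L(\mu)\tilde w+O(|\tilde w|^2+|\mu|^{16}),\qquad
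L=D_wF-DW\,D_wM ,
$$
with the derivatives evaluated at $(W(\mu),\mu)$. The diagonal blocks of $D_wF$
vanish identically. We compute those of $DW\,D_wM$.

Only the $M_j$ with $j$ even depend on $u$, and for these $j$ we have
$\partial U/\partial\mu_j=O(|\mu|^2)$. The $(u,u)$ block is therefore $O(|\mu|^2I)$.

Only the $M_j$ with $j$ odd depend on $v$. Since $q\cdot v=0$ on $\mathcal V$, we
have $D_vY=O(|\mu|)$. For odd $j$ it follows that
$$
D_vM_j=\mu_j(\mu_{j-1}-\mu_{j+1})\beta+O(|\mu|I),\qquad
\frac{\partial V}{\partial\mu_j}=(\mu_{j-1}-\mu_{j+1})\mathbf e+O(|\mu|^2).
$$
The $(v,v)$ block is therefore $\Psi\,\mathbf e\,\beta(\cdot)+O(|\mu|^2I)$.

Let $L_0$ consist of the two off-diagonal blocks of $L$, and let
$R(u,v)=(0,\beta(v)\mathbf e)$. With $Q_0(r)=Dg(U^0(r))/(1+r)$, we obtain
\begin{equation}\label{eq:L}
L=L_0-\Psi R+O(|\mu|^2I),\qquad
L_0=\begin{pmatrix}0&P/(1+s)\\ Q_0(r)&0\end{pmatrix}+O(|\mu|^2).
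\end{equation}
The product of the two blocks of $L_0$ is a real matrix close to $QP$, so its
eigenvalues are simple and negative. Hence the eigenvalues of $L_0(\mu)$ are simple
and {\em exactly} imaginary. They form an analytic diagonal matrix $\ii\Omega(\mu)$.

\paragraph{The eigenvectors.}
Put
$$
L_1(r)=\begin{pmatrix}0&P\\ Q_0(r)&0\end{pmatrix},\qquad
\Theta(s)=\begin{pmatrix}\Id&0\\0&\sqrt{1+s}\,\Id\end{pmatrix}.
$$
The matrix displayed in \eqref{eq:L} equals $(1+s)^{-1/2}\Theta L_1\Theta^{-1}$.
Choose an analytic $\Gamma_1(r)$ such that $\Gamma_1L_1\Gamma_1^{-1}$ is diagonal.
Applying the spectral projections of $L_0$ to the rows of $\Gamma_1\Theta^{-1}$, we
obtain an analytic matrix
$$
\Gamma_0=\Gamma_1\Theta^{-1}+\Gamma_2,\qquad \Gamma_2=O(|\mu|^2),\qquad
\Gamma_0L_0\Gamma_0^{-1}=\ii\Omega .
$$
Let $\Pi$ be the projection onto the $v$ component. As one-forms in $\mu$,
$$
\dd\Gamma_0\,\Gamma_0^{-1}=\dd\Gamma_1\,\Gamma_1^{-1}
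-\tfrac12\,\Gamma_1\Pi\Gamma_1^{-1}\,\dd\log(1+s)
+\dd\big(\Gamma_2\,\Gamma_1(0)^{-1}\big)+O(|\mu|^2).
$$
The first term involves only $r$, so it is exact, as is the third. The matrix
$\Id-2\Pi$ anticommutes with $L_1$, whose eigenvalues are non-zero, so its diagonal
entries in an eigenbasis vanish. Thus every diagonal entry of
$\Gamma_1\Pi\Gamma_1^{-1}$ is $1/2$, and the diagonal of the second term is exact
too. Hence there is an analytic diagonal matrix $\chi(\mu)$ such that the diagonal
part of $(\mathcal D\Gamma_0)\Gamma_0^{-1}$ is $\mathcal D\chi+O(|\mu|^2I)$.

For $\lambda=\pm\ii\omega_k$, right and left eigenvectors of $J=L_1(0)$ with product
one are
$$
\big(P\mathbf e_k/\lambda,\ \mathbf e_k\big)\qquad\mbox{and}\qquad
\tfrac12\big(\mathbf e_k^*Q/\lambda,\ \mathbf e_k^*\big).
$$
So every diagonal entry of $R_0=\Gamma_1(0)R\,\Gamma_1(0)^{-1}$ equals
$\frac12\,\mathbf e_k^*(\mathbf e)\,\beta(\mathbf e_k)=\frac12$.

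It follows that, up to a remainder $O(|\tilde w|^2+|\mu|^{16})$, the vector
$\Gamma_0\tilde w$ satisfies a linear equation with matrix
$\ii\Omega+H+O(|\mu|^2I)$, where
$$
H=(\mathcal D\Gamma_0)\Gamma_0^{-1}-\Psi R_0,\qquad
H_{\rm diag}=\mathcal D\chi-\tfrac12\Psi\,\Id+O(|\mu|^2I).
$$

\paragraph{The off-diagonal terms.}
In the ring of analytic germs in $\mu$, let $\mathfrak m$ be the ideal generated by
the $\mu_j$, and $\mathcal I$ the ideal generated by the $\mu_j\mu_{j+1}$. Elements
of $\mathfrak m^k\mathcal I$ are $O(|\mu|^kI)$ for $\mu\ge0$. The entries of $H$ lie
in $\mathcal I$. Since $\mathcal D\mu_j\in\mu_j\mathfrak m$, the operator
$\mathcal D$ maps $\mathfrak m^k\mathcal I$ into $\mathfrak m^{k+1}\mathcal I$.

The entries of $\Omega(0)$ are distinct, so there are off-diagonal matrices $H_1$
and $H_2$ with
$$
[H_1,\ii\Omega]=-(H-H_{\rm diag}),\qquad [H_2,\ii\Omega]=-\mathcal DH_1 .
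$$
Their entries lie in $\mathcal I$ and $\mathfrak m\mathcal I$, respectively. The
change of variables $\Id+H_1+H_2$ turns the matrix of the equation into
$$
\ii\Omega+H+[H_1+H_2,\ii\Omega]+\mathcal DH_1+\mathcal DH_2+O(|\mu|^2I)
=\ii\Omega+H_{\rm diag}+O(|\mu|^2I).
$$
Finally, with $\Gamma=e^{-\chi}(\Id+H_1+H_2)\Gamma_0$ and $\zeta=\Gamma\tilde w$,
$$
\dot\zeta=\big(\ii\Omega-\tfrac12\Psi\,\Id+O(|\mu|^2I)\big)\zeta
+O(|\zeta|^2+|\mu|^{16}).
$$
As $\Omega$ is real and diagonal, this gives \eqref{eq:zeta}, with the derivative
taken from the right where $\zeta=0$. Every step depends continuously on the $c_j$.
\qed

\section{The passage between consecutive new actions}\label{app:passage}

We prove Lemma~\ref{lem:passage}. The symbol $o(\cdot)$ refers to the limit
$(h,\delta)\to0$, uniformly over the states of type $(k,h)$. Call an index $j$
{\em dormant} if $j\ne k-1,k,k+1$.

\paragraph{The passage takes place.}
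Start at time $0$. Let $T$ be the first time at which $\mu_{k+1}=\mu_k$ or one of
the following inequalities fails:
\begin{equation}\label{eq:apriori}
\begin{gathered}
t<h^{-5},\qquad \mu_k>h/5,\qquad |\mu|<2h,\qquad |\zeta|<2h^8,\\
\theta<2h^{16},\qquad \mu_j<\exp(-h^{-2})\quad\mbox{for dormant } j .
\end{gathered}
\end{equation}
They hold initially. We show that none fails at $T$.

On $[0,T]$ the state is within $O(h)$ of $z^*$. Since $z^*$ is quasi-strict in $G$,
the weight $\theta$ decays at least at a fixed exponential rate. Also
$\pi_j=\mu_j(1+O(h))$ and $\sigma_j=O(h^2\mu_j)$, so \eqref{eq:ring} gives
\begin{equation}\label{eq:pm}
\dot\mu_{k\pm1}=\pm\,\mu_{k\pm1}\,\mu_k\,(1+O(h)).
\end{equation}
It follows that $T=O(\ell_1/h)=O(h^{-9/2})$, and that
\begin{equation}\label{eq:ints}
\int_0^T\mu_{k\pm1}\,\dd t=O(1),\qquad \int_0^TI\,\dd t=O(h).
\end{equation}

For dormant $j$, the growth rate of $\mu_j$ involves neither $\pi_k$ nor $\sigma_k$.
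By \eqref{eq:ints}, $\log\mu_j$ changes by $O(1)$, and so it stays below
$-h^{-5/2}+O(1)$.

By \eqref{eq:E} and \eqref{eq:ints} we have $E=h+O(h^3)$, and hence
\begin{equation}\label{eq:sum}
\mu_{k-1}+\mu_k+\mu_{k+1}=h+O(h^2).
\end{equation}
As $\mu_{k-1}$ decreases from $h/2+O(h^2)$ and $\mu_{k+1}\le\mu_k$, we get
$\mu_k\ge h/4-O(h^2)$.

Lastly, \eqref{eq:zeta}, \eqref{eq:ints} and Gronwall's inequality give
\begin{equation}\label{eq:gronwall}
|\zeta(t)|\le h^8\exp\Big(-\frac12\int_0^t\Psi\,\dd t'+O(h^3)\Big)+O(h^{11})<2h^8 .
\end{equation}
Thus all of \eqref{eq:apriori} hold at $T$, and $\mu_{k+1}(T)=\mu_k(T)$. By
\eqref{eq:pm} and (T3), $T\ge1$. Put $h'=E(\mu(T))$.

\paragraph{The value of $h'$ and condition (T2).}
The logarithmic derivative of $\mu_{k-1}\mu_{k+1}$ is at most $\pi_{k-2}$. This
product therefore stays smaller than any power of $h$, and terms containing it, or a
dormant weight, are negligible. In particular, up to $O(h^2)$, the weight $\mu_{k-1}$
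falls from $h/2$ to $0$ and $\mu_{k+1}$ rises from $0$ to $h/2$. Changing variables by
\eqref{eq:pm} and using \eqref{eq:sum}, we find for integers $i,j\ge1$ that
$$
\int_0^T\mu_{k\pm1}^{\,i}\,\mu_k^{\,j}\,\dd t
=\int_0^{h/2}\xi^{i-1}(h-\xi)^{j-1}\,\dd\xi+O(h^{i+j}).
$$
Consequently
\begin{gather*}
\int_0^T\Phi^2\,\dd t=\frac{h^3}6+O(h^4),\qquad
\int_0^T\sum_jc_{j+1}\mu_j\mu_{j+1}^3\,\dd t=\frac{ch^3}3+o(h^3),\\
\int_0^T\Psi\,\dd t=\begin{cases}
h^2/4+O(h^3),&k\mbox{ odd},\\ 3h^2/4+O(h^3),&k\mbox{ even}.\end{cases}
\end{gather*}
By \eqref{eq:const}, $d/6-c/3=-\kappa$. So \eqref{eq:E} yields
\begin{equation}\label{eq:hprime}
h'=h-\kappa h^3+o(h^3).
\end{equation}
Since $8\kappa<1/9$, inequality \eqref{eq:gronwall} gives
$$
|\zeta(T)|\le h^8\big(1-\tfrac18h^2+O(h^3)\big)
<h^8\big(1-8\kappa h^2+o(h^2)\big)=(h')^8 .
$$
The weight $\theta$ has been multiplied by at most a fixed factor smaller than one,
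and the $c_j$ are constant. Hence (T1) and (T2) hold for $(k+1,h')$.

\paragraph{Condition (T3).}
Let $\ell_i'=-\log\mu_{k+1+i}(T)$ be the new depths. For $i\le N-3$ they belong to
dormant indices, so $\ell_i'=\ell_{i+1}+O(1)$. The last one belongs to $\mu_{k-1}$.
Integrating the equations for $\log\mu_{k+1}$ and $\log\mu_{k-1}$, we get
$$
\ell_1=\int_0^T\pi_k\,\dd t+O(|\log h|),\qquad
\ell'_{N-2}=\int_0^T(\pi_k+\sigma_k)\,\dd t+O(|\log h|).
$$
Now $\sigma_k=c_k\mu_k^2\,\pi_k(1+O(h))$. By \eqref{eq:sum} and \eqref{eq:ints},
$$
\int_0^T\sigma_k\,\dd t=c_kh^2(1+O(h))\int_0^T\pi_k\,\dd t+O(h^2).
$$
Every $\ell_i$ exceeds $h^{-5/2}$, so
$$
\log\ell_i'=\log\ell_{i+1}+o(h^2)\quad(i\le N-3),\qquad
\log\ell'_{N-2}=\log\ell_1+ch^2+o(h^2).
$$
Put $\Lambda_i=\log\ell_i-3\kappa ih^2$, and define $\Lambda_i'$ likewise from
$\ell_i'$ and $h'$. As $c=3\kappa(N-2)$,
$$
\Lambda_i'=\Lambda_{i+1}+3\kappa h^2+o(h^2)\quad(i\le N-3),\qquad
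\Lambda'_{N-2}=\Lambda_1+3\kappa h^2+o(h^2).
$$
By \eqref{eq:hprime}, $|\log h'|=|\log h|+\kappa h^2+o(h^2)$. Condition (T3) says
that $\frac52|\log h|<\Lambda_i<\frac72|\log h|$ for all $i$. It is preserved
because $\frac52<3<\frac72$. \qed

\section{The dynamics of the transient actions}\label{app:reset}

We prove Lemma~\ref{lem:reset}. Call the new actions $A_0$ and $Z_0,\dots,Z_m$, and
fix a small $\delta\in(0,1)$. We first study an auxiliary game $G_0$ on the enlarged
sets of actions, depending on a large number $\Lambda$.
\begin{itemize}
\item The action $A_0$ always receives $-2$. For $i\ge1$, the action $A_i$ receives
$-1$ against $Z_i$ and $0$ otherwise.
\item The old actions of $B$ always receive $0$, and every $Z_k$ receives $\Lambda$
against $A_0$.
\item Against $A_i$ with $i\ge1$, the action $Z_0$ receives $-2$, and $Z_k$ with
$k\ge1$ receives $\mathbf 1_{\{i=k\}}-\bar x_k-\delta-2$.
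\end{itemize}
Let $\tau$ be the probability of $A_0$ and $\nu$ the total probability of the $Z_k$.
Let $\xi=(\xi_1,\dots,\xi_m)$ be the conditional distribution on the old actions of
$A$, and $\eta=(\eta_0,\dots,\eta_m)$ that on the $Z_k$. Write
$\xi\cdot\eta=\sum_{i\ge1}\xi_i\eta_i$. In $G_0$, the strategy $y(\hat z)$ is
constant, and
\begin{equation}\label{eq:reset}
\begin{gathered}
\dot\xi_i=\nu\,\xi_i(\xi\cdot\eta-\eta_i),\qquad
\frac{\dd}{\dd t}\log\frac{\eta_k}{\eta_0}=(1-\tau)(\xi_k-\bar x_k-\delta),\\
\frac{\dd}{\dd t}\log\frac\tau{1-\tau}=-2+\nu\,\xi\cdot\eta\in[-2,-1].
\end{gathered}
\end{equation}
Furthermore,
\begin{equation}\label{eq:nu}
\Lambda\tau-4\le\frac{\dd}{\dd t}\log\frac\nu{1-\nu}\le\Lambda\tau-(1-\tau).
\end{equation}

\paragraph{The system with $\nu\equiv1$.}
For a completely mixed strategy $x$ on the old actions, put
$$
\mathcal L_x=\sum_ix_i\log\frac{x_i}{\xi_i}+\frac{|\log\eta_0|}{1-\tau}\ \ge0 .
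$$
Along interior solutions of \eqref{eq:reset} with $\nu\equiv1$,
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}_x=-\sum_{k\ge1}\eta_k(\bar x_k+\delta-x_k)
+|\log\eta_0|\,\frac{\dot\tau}{(1-\tau)^2}.
\end{equation}
In particular $\dot{\mathcal L}_{\bar x}\le-\delta(1-\eta_0)$, so
$\mathcal L_{\bar x}$ is bounded and $1-\eta_0$ is integrable. As $\eta_0$ is
Lipschitz, $\eta_0\to1$. As $|\dot\xi_i|\le1-\eta_0$, the strategy $\xi$ converges to
some $x^\infty$, which is completely mixed because $\mathcal L_{\bar x}$ is bounded.
Since $\eta_k/\eta_0\to0$, we have $x_k^\infty\le\bar x_k+\delta$ for all $k$.

These inequalities are strict. Indeed, take $x=x^\infty$ in \eqref{eq:lyap}. Each
$\eta_k$ with a non-zero coefficient decays exponentially, and so does $\dot\tau$.
Since $\mathcal L_{x^\infty}\to0$, this function decays exponentially, and with it
every $\eta_k$, $k\ge1$. But $x_k^\infty=\bar x_k+\delta$ would give
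$(\log\eta_k)/t\to0$.

It follows that every interior solution enters the open set $\mathcal T$ of states
for which, for some $\alpha>0$,
$$
\tau<\frac12,\qquad \frac{1-\eta_0}{\eta_0}<\frac{\alpha^2}2,\qquad
\xi_k<\bar x_k+\delta-2\alpha\quad\mbox{for all } k .
$$

\paragraph{The game $G_0$.}
Consider a solution of \eqref{eq:reset} starting in $\mathcal T$, with an arbitrary
function $\nu(t)\in[0,1]$. As long as all $\xi_k\le\bar x_k+\delta-\alpha$, the ratio
$(1-\eta_0)/\eta_0$ decays at rate at least $\alpha/2$. Each $\xi_k$ then moves by
less than $\alpha$ in total. Hence $\xi_k\le\bar x_k+\delta$ forever, which implies
$\|\xi-\bar x\|_1\le2m\delta$.

As $\Lambda\to\infty$, \eqref{eq:nu} shows that $\nu\to1$ in $L^1$ on bounded time
intervals, uniformly on $K$. By Gronwall's inequality, the solutions for $G_0$
converge on such intervals to those with $\nu\equiv1$. Since $\mathcal T$ is open and
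$K$ is compact, we can fix $\Lambda$ so that all orbits from $K$ enter $\mathcal T$
within a bounded time. For this $\Lambda$, \eqref{eq:reset} and \eqref{eq:nu} show
that $\tau$ and then $\nu$ tend to zero, uniformly on $K$. Given $\varepsilon'>0$,
there is thus a time $T$ at which every orbit from $K$ satisfies
$\tau+\nu<\varepsilon'$ and $\|\xi-\bar x\|_1\le2m\delta$.

\paragraph{The modified game.}
Extend the payoffs of $G$ by zero, and let $\widehat G=G+\lambda G_0$. This is a
modification of $G$, because $G_0$ vanishes between old actions. Let $z(t)\in S$ be
the pair of conditional distributions on the old actions along an orbit from
$\hat z\in K$.

In the time $\lambda t$, the dynamics of $\widehat G$ converges to that of $G_0$ as
$\lambda\to\infty$. For large $\lambda$, at time $t_0=T/\lambda$ we therefore have
$\tau+\nu<2\varepsilon'$, and $z(t_0)$ is within $2m\delta+\varepsilon'$ of
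$(\bar x,y(\hat z))$. Take $\varepsilon'$ small compared with $1/\Lambda$. For large
$\lambda$, the log-odds of $\tau$ and $\nu$ then decrease at rate at least
$\lambda/2$ from $t_0$ on. Hence, for $t\ge t_0$, the curve $z(t)$ solves
\eqref{eq:ODE} up to an error $O(\lambda\varepsilon'e^{-\lambda(t-t_0)/2})$.

Let $\varphi_t$ be the flow of $G$ on $S$, and let $C$ be a Lipschitz constant of its
vector field. Take $\lambda>4C$ and $\lambda>T$. For $t\ge t_0$, the curve
$\varphi_{-t}(z(t))$ has speed
$O(\lambda\varepsilon'e^{(C-\lambda/2)(t-t_0)})$. It therefore converges to a point
$z\in S$ within $O(\varepsilon'+t_0)$ of $z(t_0)$, and
$$
|z(t)-\varphi_t(z)|=O\big(e^{(2C-\lambda/2)(t-t_0)}\big).
$$
The constants in these estimates depend only on $G$. Choosing $\delta$, $\Lambda$,
$\varepsilon'$, $T$ and $\lambda$ in this order completes the proof. \qed

\end{document}
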